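\documentclass[aps,pra,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Entanglement large deviations at finite times\\ in the Quantum Symmetric Simple Exclusion Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the steady state of the Quantum Symmetric Simple Exclusion Process, the large deviations of entanglement are those of a Coulomb gas. We determine, up to logarithms, how long it takes for this to become true. We consider a $d$-dimensional torus of side $L$ and any initial occupation-number state, with the filling and the subsystem fraction bounded away from $0$ and $1$. For all times $t\geq CL^2\ln^3L$, we prove that every allowed but atypical value of the R\'enyi entropy density has probability $\exp[-\min(L^{2d},tL^{d-1})]$, up to powers of $\ln L$ in the exponent. The stationary rate function holds for $t\geq CL^{d+1}\ln^3L$. For $d\geq2$ it fails until $L^{d+1}$, up to logarithms, long after the typical entropy has relaxed. The upper bounds follow from a logarithmic Sobolev inequality on the unitary group, which shows that $n\leq L^d$ replicas equilibrate within a time $CL\max(L,n)\ln^3L$. The matching lower bounds come from histories of the noise that maintain a reflecting wall.
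\end{abstract}

\maketitle

\section{Introduction}

Stochastic models of quantum dynamics are useful because their averages can be computed and a single realization is expected to resemble the average. Making this expectation quantitative requires the probability of atypical realizations. For entanglement this is a difficult problem, since large deviations involve a number of replicas that grows with the system size.

The Quantum Symmetric Simple Exclusion Process (Q-SSEP) is a model of free fermions with Brownian hopping amplitudes~\cite{BBJ17,BBJ19,BB25} for which the problem has been solved at infinite time. A Slater determinant relaxes in law to a Haar-random one~\cite{BBJ19}. Starting from this fact, Bernard and Piroli~\cite{BP21} mapped the entanglement spectrum to a Coulomb gas. They found that an atypical entropy density $s$ on $\ell$ sites has probability $e^{-\ell^2I_q(s)}$, computed the rate function $I_q$, and raised the question of the dynamics.

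Much has since been learned about typical histories. Field theories for a fixed number of replicas were developed in Refs.~\cite{SBN,LM26}. The self-averaging of entanglement growth in one dimension was derived from Macroscopic Fluctuation Theory~\cite{McC26}, and the mean entropy of the all-to-all model was computed exactly~\cite{BPS26}. Time-dependent distributions are known for a variant with spatially uniform noise~\cite{RACA}. These works do not tell us when the stationary large deviations of the local model become relevant. For random circuits of qudits, Ref.~\cite{CHR} used unitary designs to show that entropy fluctuations keep becoming rarer after the mean has saturated.

Here we answer this question for the Q-SSEP in every dimension $d$, up to logarithmic factors. One might expect the Coulomb gas to apply after the diffusive time $L^2$, when all averages of fixed order have relaxed. For $d\geq2$ this is false. The noise can hold the particles behind a wall, at a cost proportional to the area of the wall times its lifetime. This costs about $tL^{d-1}$, while the Coulomb gas charges $L^{2d}$. We prove that for $t\geq CL^2\ln^3L$ no mechanism beats the cheaper of the two by more than logarithms. The crossover thus occurs near $t=L^{d+1}$. The main step is a lower bound on the spectrum of the replica Hamiltonian with a nearly optimal dependence on the number of replicas. We obtain the speed of the large deviations before the crossover, but not their rate function.

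Section~\ref{sec:model} defines the model and states the results. In Sec.~\ref{sec:replica} we derive the upper bounds from a logarithmic Sobolev inequality, which is proved in Sec.~\ref{sec:lsi}. Section~\ref{sec:rare} constructs the histories that give the lower bounds, and Sec.~\ref{sec:conclusions} lists what remains open.

\section{The model}\label{sec:model}

Let $\Lambda=(\mathbb Z/L\mathbb Z)^d$ and $N=L^d$. The dynamics is generated by
\be
dH_t=\sum_{e=(x,y)}\left(c_x^\dagger c_y\,dW^e_t+c_y^\dagger c_x\,d\bar W^e_t\right),
\ee
where $e$ runs over the nearest-neighbor edges and the $W^e$ are independent complex Brownian motions, with $dW^ed\bar W^e=dt$. Replacing $c^\dagger_xc_y$ by the matrix unit $E_{xy}$ gives the one-particle increment $dh_t$. The propagator $U_t\in U(N)$ solves the Stratonovich equation $dU_t=-i\,dh_t\circ U_t$, with $U_0=1$. Rotating the phases of the noise, or reversing its time direction and its sign, shows that
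\be\label{eq:sym}
ZU_tZ^\dagger\overset{\rm law}{=}U_t\overset{\rm law}{=}U_t^\dagger
\ee
for every diagonal unitary $Z$.

Initially an arbitrary set of $M$ sites is occupied, and $G_0$ is the diagonal projection on this set. The state $|\Psi\rangle$ at time $t$ is the Slater determinant with covariance matrix $G_t=U_tG_0U_t^\dagger$. For an arbitrary set $\cA$ of $\ell$ sites, let $G^\cA$ be the corresponding block of $G$. The R\'enyi entropy of index $q>0$ is
\be
S_q=\tr\phi_q(G^\cA)\,,\qquad \phi_q(\lambda)=\frac{\ln[\lambda^q+(1-\lambda)^q]}{1-q}\,,
\ee
with the usual limit at $q=1$. Its density $s_q=S_q/\ell$ lies in $[0,s_{\max}]$, where
\be
s_{\max}=\frac{j_{\max}\ln2}{\ell}\,,\qquad j_{\max}=\min\{\ell,N-\ell,M,N-M\}\,.
\ee
We write $\Pb_t,\E_t$ for the law of $G_t$. The stationary law $\Pb_\infty,\E_\infty$ is obtained by replacing $U_t$ with a Haar unitary, and we set $\bar s_q=\E_\infty s_q$. The stationary law of $s_q$ depends only on $N$, $M$ and $\ell$, so in every dimension it is the one studied in Ref.~\cite{BP21}. The finite-time version of the generating function used there is
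\be
f_{q,t}(w)=-\ell^{-2}\ln\E_t\,e^{-w\ell S_q}\,.
\ee

Throughout, we fix $d\geq1$ and $q,\delta,\epsilon>0$, and assume
\be
\delta\leq M/N\leq1-\delta\,,\qquad \delta\leq\ell/N\leq1-\delta\,.
\ee
All statements hold for $L$ sufficiently large in terms of these parameters, uniformly in $t$, $\cA$ and the initial configuration. The constants $c,C>0$ may depend on the same parameters and change from line to line. The constants $C_0$ and $K$ below depend only on $d$, as do those in all lemmas and propositions. The relevant time scales are
\be\label{eq:tn}
t_n=C_0\,L\max\{L,\min(n,N)\}\ln^3L\,,
\ee
which range from $t_1=C_0L^2\ln^3L$ to $t_N=C_0L^{d+1}\ln^3L$.

Our first result gives the speed of the large deviations.

\begin{theorem}\label{th:speed}
Let $t\geq t_1$ and $v=\min\{L^{2d},\,tL^{d-1}\}$. Then
\begin{align}
{\rm(a)}\qquad&\Pb_t\left(|s_q-\bar s_q|>\epsilon\right)\leq\exp\left(-c\,v/\ln^3L\right),\\
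{\rm(b)}\qquad&\Pb_t\left(|s_q-s|\leq\epsilon\right)\geq\exp\left(-v\ln^KL\right)\quad\text{for every }s\in[0,s_{\max}]\,.
\end{align}
\end{theorem}

The second locates the onset of the Coulomb gas. Let $J^\epsilon$ denote the $\epsilon$-neighborhood of a set $J\subset\mathbb R$.

\begin{theorem}\label{th:onset}
{\rm(a)} If $t\geq t_N$, then for every Borel set $J$
\be
\Pb_t(s_q\in J)\leq2\,\Pb_\infty(s_q\in J^\epsilon)+e^{-cN^3}\,,
\ee
and the same holds with $\Pb_t$ and $\Pb_\infty$ exchanged. In particular, the two laws have the same large deviations at speed $\ell^2$.

{\rm(b)} If $L^2\leq t\leq L^{d+1}/\ln^KL$, which requires $d\geq2$, then for every fixed real $w$
\be
f_{q,t}(w)=\min\{0,\,w\,s_{\max}\}+o(1)\,.
\ee
\end{theorem}

In the range (b) the generating function is piecewise linear, and none of the third-order transitions found in Ref.~\cite{BP21} is present.

Both results rest on a statement about replicas. Let $\cP_n$ be the space of functions of $G$ of the form $\langle\Psi|^{\otimes n}O|\Psi\rangle^{\otimes n}$, where $O$ is any operator on $n$ copies of the Fock space.

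\begin{theorem}\label{th:replicas}
{\rm(a)} If $1\leq n\leq e^L$ and $t\geq t_n$, every nonnegative $F\in\cP_n$ satisfies
\be
|\E_tF-\E_\infty F|\leq N^{-1}\,\E_\infty F\,.
\ee

{\rm(b)} If $L^2\leq t\leq L\min(n,N)/\ln^KL$, there is a positive $F\in\cP_n$ with $\E_tF\geq e^{cN\min(n,N)}\,\E_\infty F$.
\end{theorem}

Part (a) implies that the state is an approximate $n$-design for Slater determinants, with small relative error.

We will use two simple properties of these spaces. First, $\cP_n\cP_{n'}\subset\cP_{n+n'}$. Second, by Wick's theorem, $\cP_1$ contains the constants, the entries of $G$ and all its principal minors. Hence $\cP_n$ contains every polynomial of degree $n$ in the entries. It also contains $\det p(G^\cA)$ for every polynomial $p$ of degree $n$, as one sees by factorizing $p$.

\section{The replica approach}\label{sec:replica}

Let $\pi_\kappa$ be the irreducible representation of $U(N)$ with highest weight $\kappa_1\geq\dots\geq\kappa_N$. Denote its dimension by $D_\kappa$, and set $|\kappa|=\sum_i|\kappa_i|$. It\^o's formula gives
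\be
\E\,\pi_\kappa(U_t)=e^{-t\cH}\,,\qquad \cH=\sum_{e=(x,y)}C_{xy}\,,\qquad C_{xy}=\tfrac12\left(E_{xy}E_{yx}+E_{yx}E_{xy}\right),
\ee
where the $E_{xy}$ now act in the representation. This is the ferromagnetic replica Hamiltonian of Ref.~\cite{BEHM}. We need its lowest eigenvalue $\lambda_\kappa$ on the zero-weight space, which consists of the vectors fixed by all diagonal unitaries. That space vanishes unless $\sum_i\kappa_i=0$, as we assume from now on.

For $\Omega\subset\Lambda$, let $U(\Omega)$ be the unitary group of $\mathbb C^\Omega$. Let $\cH_\Omega$ be the sum of $C_{xy}$ over the edges contained in $\Omega$, and $\cC_\Omega$ the sum over all unordered pairs of distinct sites of $\Omega$. Our strategy is to compare $\cH$ with the all-to-all operator $\cC_\Lambda$, whose spectrum is explicit.

\subsection{Tubes}

We make the comparison along bent tubes whose volume is matched to the number of replicas. Given an integer $1\leq b\leq L$, put $Q(a)=\{a,\dots,a+b-1\}$ and $\nu=b^{d-1}$. For $z,z'\in\Lambda$, define
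\be\label{eq:tube}
T_i=\prod_{j<i}Q(z'_j)\times(\mathbb Z/L\mathbb Z)\times\prod_{j>i}Q(z_j)\,,\qquad \Omega=\bigcup_{i=1}^dT_i\,.
\ee
Each $T_i$ consists of $\nu$ parallel lines, so $m=|\Omega|$ lies between $L\nu$ and $dL\nu$. For $b=L$ we have $\Omega=\Lambda$.

Call a function $\psi$ on $U(\Omega)$ \emph{gauge invariant} if $\psi(ZU)=\psi(U)$ for all diagonal unitaries $Z$. The operators $C_{xy}$ act on functions through left multiplication and preserve this property. Integrals on groups refer to the Haar probability measure, and
\be
\Ent(f)=\int f\ln f-\Big(\int f\Big)\ln\Big(\int f\Big)\,.
\ee

\begin{proposition}\label{pr:lsi}
For every tube $\Omega$ and every smooth gauge-invariant $\psi$ on $U(\Omega)$,
\be
\Ent(|\psi|^2)\leq C\,mL\ln L\,\langle\psi,\cH_\Omega\psi\rangle+N^{-3}\|\psi\|_2^2\,.
\ee
\end{proposition}

The proof is given in Sec.~\ref{sec:lsi}. To extract spectral information we use Gross's theorem~\cite{Gross,BGL}. It states that if a symmetric Markov semigroup $e^{-u\cH}$ obeys $\Ent(|\psi|^2)\leq\alpha\langle\psi,\cH\psi\rangle+\beta\|\psi\|_2^2$, then
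\be\label{eq:gross}
\|e^{-u\cH}\psi\|_p\leq e^\beta\|\psi\|_2\qquad\text{for }p=1+e^{4u/\alpha}\,.
\ee
We also need the volume of a ball in operator norm. The usual packing bound in real dimension $2m^2$ shows that $U(m)$ is covered by $(3/\rho)^{2m^2}$ balls of radius $\rho\leq1$ centered in the group. Therefore
\be\label{eq:ball}
{\rm Haar}\{U\in U(m):\|U-1\|\leq\rho\}\geq(\rho/3)^{2m^2}\,.
\ee

\begin{lemma}\label{le:dim}
Let $\kappa$ be a highest weight of $U(\Omega)$ with $\max_i|\kappa_i|\leq n\leq e^L$. On its zero-weight space,
\be
\cH_\Omega\geq\frac{c\,\ln D_\kappa}{mL\ln^2L}\,.
\ee
\end{lemma}

\begin{proof}
We may assume $\kappa\neq0$, so that $D_\kappa\geq2$. Let $\chi$ be a unit eigenvector of zero weight, with eigenvalue $\lambda$. Then $\psi(U)=\langle\chi,\pi_\kappa(U)\chi\rangle$ is a gauge-invariant eigenfunction with the same eigenvalue. By Schur orthogonality, $\|\psi\|_2=D_\kappa^{-1/2}$.

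All weights have entries in $[-n,n]$. Diagonalizing $U$ thus gives $\|\pi_\kappa(U)-1\|\leq2mn\|U-1\|$, and $|\psi|\geq0.99$ on the ball of radius $1/(200mn)$ around the identity. For $p=N^4$, Eq.~\eqref{eq:ball} implies $\|\psi\|_p\geq0.98$.

By Proposition~\ref{pr:lsi}, Eq.~\eqref{eq:gross} holds for this $p$ with some $u\leq CmL\ln^2L$. We obtain $e^{-u\lambda}\leq1.04\,D_\kappa^{-1/2}$, and hence $u\lambda\geq\frac14\ln D_\kappa$.
\end{proof}

\subsection{The spectrum}

\begin{proposition}\label{pr:spectrum}
If $\kappa$ is a highest weight of $U(N)$ with $\max_i|\kappa_i|\leq n\leq N$, then
\be\label{eq:spectrum}
\lambda_\kappa\geq\frac{c\,|\kappa|}{L\max(L,n)\ln^2L}\,.
\ee
\end{proposition}

For $n=1$ this is, apart from the logarithms, the bound on the Heisenberg ferromagnet proved in Ref.~\cite{CGS}. What matters here is the dependence on $n$.

\begin{proof}
Consider first a highest weight $\mu$ of $U(\Omega)$ with $\sum_i\mu_i=0$. On zero-weight vectors, $2\cC_\Omega$ coincides with the quadratic Casimir operator, so
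\be
2\cC_\Omega=\sum_i\mu_i^2+\Sigma\,,\qquad\Sigma=\sum_{i<j}(\mu_i-\mu_j)\,.
\ee
Since $\sum_j|\mu_i-\mu_j|\geq m|\mu_i|$, we have $\Sigma\geq m|\mu|/2$. In particular,
\be\label{eq:caslow}
\cC_\Omega\geq m|\mu|/4\,.
\ee
Suppose in addition that $\max_i|\mu_i|\leq m$. Then $\sum_i\mu_i^2\leq2\Sigma$, and Weyl's formula gives
\be\label{eq:weyl}
\ln D_\mu=\sum_{i<j}\ln\Big(1+\frac{\mu_i-\mu_j}{j-i}\Big)\geq\sum_{i<j}\ln\Big(1+\frac{\mu_i-\mu_j}{m}\Big)\geq\frac{\Sigma}{3m}\,.
\ee
It follows that $\cC_\Omega\leq5m\ln D_\mu$.

Choose the smallest $b$ with $L\nu\geq n$, so that $L\nu\leq2^{d-1}\max(L,n)$. Restrict $\pi_\kappa$ to $U(\Omega)$. The highest weights $\mu$ that occur have entries in $[-n,n]$, and a zero-weight vector has zero-weight components in all constituents. Lemma~\ref{le:dim} and the last estimate apply in each of them. On the zero-weight space of $\pi_\kappa$ we therefore have
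\be\label{eq:tubecomp}
\cH_\Omega\geq\frac{c\,\cC_\Omega}{(L\nu)^2L\ln^2L}\,.
\ee

Now average over independent uniform $z,z'\in\Lambda$. A given edge lies in $\Omega$ with probability at most $dL\nu/N$. The set $T_1$ depends only on $z$ and $T_d$ only on $z'$, so a given pair lies in $\Omega$ with probability at least $(L\nu/N)^2$. Thus Eq.~\eqref{eq:tubecomp} yields
\be
\cH\geq\frac{c\,\cC_\Lambda}{N\,(L\nu)\,L\ln^2L}\,.
\ee
We conclude by Eq.~\eqref{eq:caslow} applied to $\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:replicas}(a)]
Let $\tilde F(U)$ be the average of $F(ZUG_0U^\dagger Z^\dagger)$ over diagonal unitaries $Z$. This function is nonnegative and gauge invariant. By Eq.~\eqref{eq:sym}, $\E_tF=\E\tilde F(U_t)$.

The weights of $n$ Fock spaces tensored with their duals have entries in $[-n,n]$. Hence
\be
\tilde F(U)=\sum_{\max_i|\kappa_i|\leq n}D_\kappa\tr\left[a_\kappa\pi_\kappa(U)\right],\qquad a_\kappa=\int\tilde F(U)\,\pi_\kappa(U)^\dagger\,.
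\ee
Positivity gives $\|a_\kappa\|\leq\E_\infty F$. Gauge invariance implies that $a_\kappa$ annihilates all vectors of nonzero weight. Consequently,
\be\label{eq:fourier}
|\E_tF-\E_\infty F|\leq\E_\infty F\sum_{\kappa\neq0,\ \max_i|\kappa_i|\leq n}D_\kappa^2\,e^{-t\lambda_\kappa}\,.
\ee

Let $n\leq N$. For large $C_0$, Proposition~\ref{pr:spectrum} gives $e^{-t\lambda_\kappa}\leq N^{-6|\kappa|}$. Also $D_\kappa\leq N^{|\kappa|}$, because $\pi_\kappa$ occurs in a product of $|\kappa|$ copies of $\mathbb C^N$ or its dual. Extending the sum to all nonzero $\kappa\in\mathbb Z^N$ bounds it by $(1+4N^{-4})^N-1\leq1/N$.

Let $N<n\leq e^L$. For large $C_0$, Lemma~\ref{le:dim} with $\Omega=\Lambda$ bounds each term by $D_\kappa^{-a}$, with $a=10\ln N$. Weyl's formula gives $D_\kappa\geq\prod_i(1+\kappa_i-\kappa_{i+1})$, and these differences determine $\kappa$. The sum is then at most $\zeta(a)^{N-1}-1\leq1/N$.
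\end{proof}

\subsection{From replicas to probabilities}

The use of moments to control rare events follows the idea of Refs.~\cite{Low,CHR}. For free fermions, determinants are especially efficient test functions, since a bounded number of replicas produces an extensive exponent.

We use concentration of the Haar measure~\cite{Meckes}. If $\Phi$ is $a$-Lipschitz on $U(N)$ in the Hilbert--Schmidt norm, then $\int e^{j(\Phi-\int\Phi)}\leq e^{Cj^2a^2/N}$ for real $j$. For $\Phi=\ln\det p(G^\cA)$, with $p$ a fixed polynomial that is positive on $[0,1]$, we have $a\leq C\sqrt N$. Thus
\be\label{eq:haar}
\E_\infty e^{j\Phi}\leq\exp\left(j\,\E_\infty\Phi+Cj^2\right).
\ee

\begin{proof}[Proof of Theorem~\ref{th:speed}(a)]
For each sign, choose a positive polynomial $p$ with $|\ln p\mp\phi_q|\leq\epsilon/4$ on $[0,1]$. The event $\pm(s_q-\bar s_q)>\epsilon$ implies $\Phi-\E_\infty\Phi>\epsilon\ell/2$. Take
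\be
j=\left\lfloor c\min\left\{N,\frac{t}{L\ln^3L}\right\}\right\rfloor
\ee
with $c$ small. Then $e^{j\Phi}\in\cP_n$ for $n=j\deg p$, and $t\geq t_n$. By Markov's inequality, Theorem~\ref{th:replicas}(a) and Eq.~\eqref{eq:haar}, the event has probability at most
\be
2e^{-j\epsilon\ell/2+Cj^2}\leq2e^{-j\epsilon\ell/4}\,.
\ee
The claim follows because $j\ell\geq cv/\ln^3L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:onset}(a)]
Choose a polynomial $p:[0,1]\to[0,1]$ within $\epsilon/4$ of $\phi_q$, and put $\tilde s=\ell^{-1}\tr p(G^\cA)$. Let $F(G)$ be the probability that the mean of $N^3$ independent Bernoulli variables of parameter $\tilde s$ belongs to $J^{\epsilon/2}$. This is a nonnegative polynomial in $G$ of degree at most $N^3\deg p\leq e^L$, so Theorem~\ref{th:replicas}(a) applies to it. Hoeffding's inequality gives
\be
(1-\theta)\,\mathbf 1(s_q\in J)\leq F\leq\mathbf 1(s_q\in J^\epsilon)+\theta\,,\qquad\theta=2e^{-\epsilon^2N^3/8}\,.
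\ee
Taking expectations proves both inequalities.
\end{proof}

\section{The logarithmic Sobolev inequality}\label{sec:lsi}

The idea behind Proposition~\ref{pr:lsi} is the following. A Haar unitary can be written exactly as a circuit of independent two-site gates. We bias each gate so that it preserves a given measure. The entropy of that measure cannot exceed the total cost of the biases, and each cost is controlled by the energy of one edge. We implement this in the dual form provided by the Donsker--Varadhan functional~\cite{DV}.

\subsection{One gate}

Let $\psi$ be gauge invariant, and fix $U$ and an edge $e$. For $u\in U(e)$, the value $\psi(uU)$ depends only on the Bloch vector of $u^\dagger\sigma^zu$, a point of the unit sphere $\mathbb S^2$. On this sphere $C_e$ is minus the Laplacian.

A \emph{Beta gate} with integer parameters $k_1,k_2\geq1$ is a random element $u$ of $U(e)$ such that $|u_{11}|^2$ has the law ${\rm Beta}(k_1,k_2)$, and whose law is invariant under diagonal phases on both sides. Averaging over left multiplication by this gate preserves gauge invariance. On the sphere, it acts by the symmetric Markov kernel
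\be
\mathcal K(x,y)=\frac{(k-1)!}{(k_1-1)!\,(k_2-1)!}\left(\frac{|x+y|^2}{4}\right)^{k_1-1}\left(\frac{|x-y|^2}{4}\right)^{k_2-1},\qquad k=k_1+k_2\,.
\ee
Densities and integrals on $\mathbb S^2$ refer to the uniform probability measure. Note that $\mathcal K\leq k$, since $\mathcal K/(k-1)$ is a binomial probability.

\begin{lemma}\label{le:gate}
If $k\leq N$, then for every smooth $\psi$ and every continuous real $g$ on $\mathbb S^2$,
\be
\int|\psi|^2\left(g-\ln\mathcal Ke^g\right)\leq Ck\ln L\int|\nabla\psi|^2+N^{-7}\int|\psi|^2\,.
\ee
\end{lemma}

\begin{proof}
Normalize $f=|\psi|^2$ to be a probability density, and put $\mathcal I=\int|\nabla\psi|^2$. The logarithmic Sobolev, Talagrand and Sobolev inequalities on $\mathbb S^2$~\cite{BGL,OV} state that
\be\label{eq:sphere}
\Ent(f)\leq C\mathcal I\,,\qquad\mathcal W:=\int|x-x'|^2\,\gamma(dx,dx')\leq C\mathcal I\,,\qquad\|f\|_2\leq C(1+\mathcal I)\,.
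\ee
Here $\gamma$ is an optimal coupling of a point $x$ of density $f$ with a uniform point $x'$.

Let $(X,X',Y',Y)$ have the law $\gamma(dx,dx')\,\mathcal K(x',y')\,\gamma(dy,dy')$. Both $(X,X')$ and $(Y,Y')$ have law $\gamma$. The density of $(X,Y)$ is $f(x)f(y)R(x,y)$, where
\be
R(x,y)=\iint\mathcal K(x',y')\,\gamma(dx'|x)\,\gamma(dy'|y)\leq k\,.
\ee
Convexity of $r\ln r$ gives $\E\ln R(X,Y)\leq\E\ln\mathcal K(X',Y')$. The Gibbs variational inequality, applied conditionally on $X$, now yields
\be\label{eq:cost}
\int f\left(g-\ln\mathcal Ke^g\right)\leq\E\ln\frac{f(Y)R(X,Y)}{\mathcal K(X,Y)}\leq\Ent(f)+\E\ln\frac{\mathcal K(X',Y')}{\mathcal K(X,Y)}\,.
\ee

The last expectation is the sum over $i=1,2$ of $(k_i-1)\,\E\ln(|a'|^2/|a|^2)$, where $a=X\pm Y$ and $a'=X'\pm Y'$, with the upper sign for $i=1$. Only terms with $k_i\geq2$ contribute. Set $\Delta=a-a'$ and $\theta=N^{-20}$. We claim that
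\be\label{eq:taylor}
\ln\frac{|a'|^2}{|a|^2}\leq-\frac{2a'\cdot\Delta}{|a'|^2}+C\ln(1/\theta)\frac{|\Delta|^2}{|a'|^2}+\ln\Big(1+\frac{\theta}{|a|^2}\Big)\,.
\ee
For $|\Delta|\leq|a'|/2$ this is Taylor's formula. Otherwise, the first two terms on the right add up to at least $\ln(4/\theta)$ when $C$ is large, and the claim follows from $|a'|\leq2$.

We estimate the three terms in turn. Given $(X,X')$, the mean of $2a'/|a'|^2$ is parallel to $X'$ by rotational symmetry. It equals $X'$ because $2X'\cdot a'=|a'|^2$. Similarly, its mean given $(Y,Y')$ is $\pm Y'$. Since $-X'\cdot(X-X')=|X-X'|^2/2$, the first term has expectation exactly $\mathcal W$.

The variable $|a'|$ is independent of $(X,X')$, and also independent of $(Y,Y')$. The Beta integral gives $(k_i-1)\,\E|a'|^{-2}=(k-1)/4$. Therefore
\be
(k_i-1)\,\E\frac{|\Delta|^2}{|a'|^2}\leq k\mathcal W\,.
\ee

Finally, $|x\pm y|^2/4$ is uniform on $[0,1]$ when $y$ is uniform. By $R\leq k$ and the Cauchy--Schwarz inequality, the third term has expectation at most $Ck\sqrt\theta\,\|f\|_2$.

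The right side of Eq.~\eqref{eq:cost} is thus at most $\Ent(f)+Ck\mathcal W\ln L+CN^{-8}\|f\|_2$. Equation~\eqref{eq:sphere} completes the proof.
\end{proof}

\subsection{Connected subgraphs}

Let $\Gamma$ be a connected subgraph of $\Omega$, and let $\cH_\Gamma$ be the sum of $C_e$ over its edges. For $f$ on $U(\Omega)$, let $\Pi_\Gamma f$ be its average over left multiplication by the unitary group $U(\Gamma)$ of the sites of $\Gamma$. Define
\be
\Ent_\Gamma(f)=\int f\ln\frac{f}{\Pi_\Gamma f}=\Ent(f)-\Ent(\Pi_\Gamma f)\,.
\ee

\begin{lemma}\label{le:tree}
If $\Gamma$ has $k$ sites and $\psi$ is smooth and gauge invariant, then
\be
\Ent_\Gamma(|\psi|^2)\leq Ck^2\ln L\,\langle\psi,\cH_\Gamma\psi\rangle+N^{-5}\|\psi\|_2^2\,.
\ee
\end{lemma}

\begin{proof}
We use Hurwitz's factorization of the Haar measure~\cite{DF}, adapted to a spanning tree of $\Gamma$. Root the tree at a leaf $x$, and start from the basis vector $|x\rangle$. Initially assign all $k$ sites to $x$.

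Process the edges from the root outwards. When crossing from a parent $y$ to a child $y'$, reassign to $y'$ the $k_2$ sites of its subtree, and let $k_1$ be the number of sites still assigned to $y$. Apply an independent Beta gate with these parameters on $(y,y')$. By the aggregation property of the Dirichlet distribution, the final squared amplitudes are uniform on the simplex. After independent uniform phases are applied, the image of $|x\rangle$ is uniform on the unit sphere of $\mathbb C^\Gamma$.

Preceding this circuit by a Haar unitary on the sites other than $x$ gives a Haar unitary on $\Gamma$. The tree stays connected when $x$ is removed, so we may iterate. The phase averages act trivially on gauge-invariant functions. On such functions we obtain
\be
\Pi_\Gamma=\mathcal K_1\cdots\mathcal K_J\,,\qquad J\leq k^2\,.
\ee
Each $\mathcal K_j$ is a Beta gate with $k_1+k_2\leq k$, on an edge $e_j$, and each edge occurs at most $k$ times.

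Put $f=|\psi|^2$, $g_J=\ln(f+\varepsilon)$ with $\varepsilon>0$, and $g_{j-1}=\ln\mathcal K_je^{g_j}$. Apply Lemma~\ref{le:gate} on each sphere of the edge $e_j$ and integrate over $U$. This gives
\be
\int f\,(g_j-g_{j-1})\leq Ck\ln L\,\langle\psi,C_{e_j}\psi\rangle+N^{-7}\|\psi\|_2^2\,.
\ee
The sum over $j$ telescopes, and $g_0=\ln(\Pi_\Gamma f+\varepsilon)$. Letting $\varepsilon\to0$ proves the lemma.
\end{proof}

\subsection{Covering a tube}

Applied to the whole tube, Lemma~\ref{le:tree} would give $m^2$ instead of $mL$. We gain the missing factor by covering the tube with small subgraphs. The next lemma is a special case of the Brascamp--Lieb inequalities of Refs.~\cite{CLL,BCLM}, and we recall their heat-flow argument.

\begin{lemma}\label{le:cover}
Let $\Gamma$ be a random subgraph that contains any two given sites of $\Omega$ with probability at least $p$. Then $p\Ent(f)\leq\E\Ent_\Gamma(f)$ for every smooth $f\geq0$ on $U(\Omega)$.
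\end{lemma}

\begin{proof}
We may assume $f>0$. Let $f_u$ be the bi-invariant heat flow started from $f$, and put $I(f)=\int|\nabla f|^2/f$. Then $\Ent(f)=\int_0^\infty I(f_u)\,du$, and the flow commutes with $\Pi_\Gamma$.

Split $I=I_\Gamma+I_\Gamma^\perp$ into the left derivatives along the Lie algebra of $U(\Gamma)$ and those along its orthogonal complement. The functional $I_\Gamma^\perp$ is convex and invariant under left translations by $U(\Gamma)$. Hence $I(\Pi_\Gamma f)=I^\perp_\Gamma(\Pi_\Gamma f)\leq I_\Gamma^\perp(f)$, and
\be
\Ent_\Gamma(f)=\int_0^\infty\left[I(f_u)-I(\Pi_\Gamma f_u)\right]du\geq\int_0^\infty I_\Gamma(f_u)\,du\,.
\ee
The Lie algebra of $U(\Omega)$ has an orthonormal basis of matrices supported on at most two sites, adapted to every $\Gamma$. Thus $\E I_\Gamma\geq pI$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:lsi}]
For $1\leq i\leq d$, consider the cube
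\be
B_i=\prod_{j\leq i}Q(z_j')\times\prod_{j>i}Q(z_j)\subset T_i\,.
\ee
Choose independent uniform points $x_i,y_i\in B_i$, and include in $\Gamma$ the two lines in direction $i$ through them. These are independent uniform lines of $T_i$. Any two sites of $\Omega$ therefore lie in $\Gamma$ with probability at least $\nu^{-2}$.

To connect the lines, join $x_i$ to $y_i$ inside $B_i$ by the path that adjusts one coordinate after another. For $i<d$, also join $x_i$ in this way to the point obtained by translating $x_{i+1}$ by $z_{i+1}-z'_{i+1}$ in direction $i+1$. That point lies on the line through $x_{i+1}$, is uniform in $B_i$, and is independent of $x_i$.

The resulting graph is connected and has at most $CL$ sites. Each of its lines and paths uses a given edge with probability at most $1/\nu$, because $d-1$ independent coordinates must take prescribed values. Hence $\E\cH_\Gamma\leq C\cH_\Omega/\nu$. Lemmas~\ref{le:cover} and~\ref{le:tree} give
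\be
\Ent(|\psi|^2)\leq\nu^2\,\E\Ent_\Gamma(|\psi|^2)\leq C\nu L^2\ln L\,\langle\psi,\cH_\Omega\psi\rangle+N^{-3}\|\psi\|_2^2\,.
\ee
This is the claim, since $L\nu\leq m$.
\end{proof}

\section{The rare histories}\label{sec:rare}

We turn to the lower bounds. The noise will sort the particles into a slab, keep them there for almost the whole evolution, and finally prepare a prescribed number of Bell pairs.

\begin{proposition}\label{pr:rare}
There is a constant $K_0$ with the following property. For $L^2\leq t\leq L^{d+2}$ and every integer $0\leq j\leq j_{\max}$, there is a projection $G_*$ of rank $M$, with $S_q(G_*)=j\ln2$ for all $q$, such that
\be
\Pb\left(\|G_t-G_*\|\leq N^{-3}\right)\geq\exp\left(-tL^{d-1}\ln^{K_0}L\right).
\ee
\end{proposition}

Confining the Brownian motions near prescribed paths would cost a power of the inverse precision, which is too expensive. Instead we ask the noise to reproduce, or to undo, a propagator that it is likely to generate.

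Set $\eta=e^{-\ln^2L}$ and $r=\ln^3L$. In this section $X\simeq Y$ means $\|X-Y\|\leq L^C\eta$, a relation that survives the accumulation of polynomially many errors. Call a unitary \emph{local} if its entries between sites at distance greater than $r$ have modulus at most $e^{-r/4}$.

For each $u\leq1$, the propagator $U_u$ is local with probability $1-o(1)$. Indeed, for a positive diagonal weight $\varphi$, It\^o's formula gives
\be\label{eq:weight}
\frac{d}{du}\,\E\sum_x\varphi(x)|U_u(x,y)|^2=\E\sum_x(\nabla^2\varphi)(x)|U_u(x,y)|^2\,,
\ee
where $\nabla^2$ is the lattice Laplacian. The choice $\varphi(x)=e^{{\rm dist}(x,y)}$ satisfies $\nabla^2\varphi\leq C\varphi$. Thus $\E|U_u(x,y)|^2\leq Ce^{-{\rm dist}(x,y)}$, and a union bound proves locality.

\subsection{Maintaining a wall}

Let $G_{\rm w}$ be the projection on the first $M$ sites in lexicographic order. At most $CL^{d-1}$ edges join these sites to the others.

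\begin{lemma}\label{le:wall}
For $u\leq1$, the event $U_{2u}G_{\rm w}U_{2u}^\dagger\simeq G_{\rm w}$ has probability at least $\exp(-L^{d-1}\ln^CL)$.
\end{lemma}

\begin{proof}
Write $UG_{\rm w}U^\dagger-G_{\rm w}=[U,G_{\rm w}]U^\dagger$. If $U$ is local, an entry of this matrix is smaller than $\eta$ unless its two indices lie within distance $Cr$ of each other and of the wall. There are at most $CL^{d-1}r^{2d}$ such entries. Rounding them to precision $\eta$ divides the local unitaries into at most $\mathcal N=\exp(L^{d-1}\ln^CL)$ classes.

By the Cauchy--Schwarz inequality, two independent copies $U,U'$ of $U_u$ are local and in the same class with probability at least $1/(4\mathcal N)$. In that case $UG_{\rm w}U^\dagger\simeq U'G_{\rm w}U'^\dagger$. By Eq.~\eqref{eq:sym}, $U'^\dagger U$ has the law of $U_{2u}$.
\end{proof}

\subsection{Implementing a circuit}

\begin{lemma}\label{le:circuit}
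Let $Y$ be a product of $O(L)$ layers of two-site unitaries on disjoint edges. There are a time $u\leq L\ln^CL$ and a diagonal unitary $Z$ such that
\be
\Pb(U_u\simeq ZY)\geq\exp\left(-L^{d+1}\ln^CL\right).
\ee
\end{lemma}

\begin{proof}
By greedy coloring, each layer splits into at most $\ln^CL$ sparse layers, whose edges are at mutual distance at least $\ln^6L$. Fix one sparse layer, with edge set $\mathcal D$, and let $P$ be the projection on its endpoints.

\emph{A reproducible unitary.} Put $\tau=\ln^{-2}L$, and define
\be
B_u=\exp\Big(-\frac{i\pi u}{4\tau}\sum_{e\in\mathcal D}\sigma^x_e\Big)\,,\qquad B=B_\tau\,.
\ee
Let $\mathbb Q$ be the law of the noise on $[0,\tau]$ when the drift $\pi/(4\tau)$ is added to $W^e$ for each $e\in\mathcal D$. Its relative entropy with respect to $\Pb$ is at most $CN/\tau$.

Under $\mathbb Q$, the propagator $U_\tau$ is still local with probability $1-o(1)$. To see this, replace the weight in Eq.~\eqref{eq:weight} by its minimum on each edge of $\mathcal D$. It then commutes with the drift, and still satisfies $\nabla^2\varphi\leq C\varphi$.

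Under $\mathbb Q$, each diagonal entry of $B_u^\dagger U_u$ has drift and quadratic variation rate bounded by a constant. The exponential martingale inequality keeps it within $10^{-6}$ of $1$, except with probability $Ce^{-c/\tau}$. With high probability, all columns of $U_\tau-B$ thus have norm at most $1/500$. By locality, the columns belonging to different edges of $\mathcal D$ have disjoint supports up to negligible errors. Therefore the event
\be
\mathcal G=\left\{U_\tau\text{ is local and }\|(U_\tau-B)P\|\leq0.01\right\}
\ee
has $\mathbb Q(\mathcal G)\geq1/2$. The entropy inequality gives $\Pb(\mathcal G)\geq e^{-CN/\tau}$.

Round the at most $CNr^d$ significant entries of a local unitary to precision $\eta$, and select the most likely class within $\mathcal G$. We obtain a deterministic local unitary $V$ with
\be\label{eq:V}
\|(V-B)P\|\leq0.01\,,\qquad\Pb(U_\tau\simeq V)\geq\exp\left(-N\ln^CL\right).
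\ee
By Eq.~\eqref{eq:sym}, the probability bound also holds for $V^\dagger$ and for all diagonal conjugates of $V$ and $V^\dagger$.

\emph{Removing the leakage.} We apply Grover's fixed-point recursion~\cite{Grover}. With $\omega=e^{i\pi/3}$ and the diagonal unitary $Z_P=1+(\omega-1)P$, set
\be
V_0=V\,,\qquad V_{k+1}=V_kZ_PV_k^\dagger Z_PV_k\,.
\ee
Let $a_k=PV_kP$ and $b_k=(1-P)V_kP$. Using $\omega-1=\omega^2$, $\omega^4=-\omega$ and $a_k^\dagger a_k+b_k^\dagger b_k=P$, direct multiplication gives
\be
a_{k+1}=\omega^2a_k+\omega\,a_kb_k^\dagger b_k\,,\qquad b_{k+1}=\omega\,b_kb_k^\dagger b_k\,.
\ee
Hence $\|b_k\|\leq(0.01)^{3^k}$ and $\|\omega^{-2k}a_k-BP\|\leq0.02$.

Choose $k$ with $\ln^2L\leq3^k<3\ln^2L$. Then $\|b_k\|\leq\eta$. The word $V_k$ contains $3^k$ factors $V$ or $V^\dagger$, so its range is at most $3\ln^5L$ up to negligible errors. This is less than the separation of the edges. It follows that
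\be
V_kP\simeq\bigoplus_{e\in\mathcal D}v_e\,,
\ee
where each $v_e\in U(2)$ is within $0.03$ of $e^{-i\pi\sigma^x/4}$, up to a phase.

\emph{Arbitrary gates.} Let $Z'$ equal $e^{i\theta_e\sigma^z}$ on each $e\in\mathcal D$ and the identity elsewhere. Since $Z'-1$ is supported on $P$,
\be
V_kZ'V_k^\dagger\simeq(1-P)+\bigoplus_{e\in\mathcal D}v_e\,e^{i\theta_e\sigma^z}v_e^\dagger\,.
\ee
The matrix $v_e\sigma^zv_e^\dagger$ is within $0.06$ of $-\sigma^y$. As $\theta_e$ varies, the modulus of the off-diagonal entry of the block therefore takes every value in $[0,1/\sqrt2]$. This modulus determines an element of $U(2)$ up to diagonal phases on both sides. Every element of $U(2)$ is a product of two elements whose off-diagonal moduli lie in that interval. Thus any layer on $\mathcal D$ is, in the sense of $\simeq$, a word in diagonal unitaries and $4\cdot3^k$ factors $V$ or $V^\dagger$.

Concatenate these words over all sparse layers, and move the diagonal factors to the left. This expresses $ZY$, for some diagonal $Z$, as a product of at most $L\ln^CL$ unitaries, each obeying the probability bound in Eq.~\eqref{eq:V}. The lemma follows from the independence of the propagators over successive intervals of length $\tau$.
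\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:rare}]
Every permutation of a $d$-dimensional grid of side $L$ is a product of $O(L)$ layers of nearest-neighbor swaps~\cite{ACG}. Hence a circuit of depth $O(L)$ takes $G_0$ to $G_{\rm w}$.

A second circuit of depth $O(L)$ takes $G_{\rm w}$ to a state of entropy $j\ln2$. It first permutes the sites so that each of $j$ disjoint edges holds exactly one particle, and applies a balanced beam splitter on these edges. It then moves one site of each pair into $\cA$ and the other into its complement. All of this is possible because $j\leq j_{\max}$.

Use Lemma~\ref{le:circuit} to implement the first circuit at the beginning of $[0,t]$ and the second at the end. The additional diagonal unitaries change neither $G_{\rm w}$ nor the final entropy. Divide the remaining time into at most $t$ intervals of length at most $2$, and impose the event of Lemma~\ref{le:wall} in each.

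These events are independent, and the total error is at most $L^C\eta\leq N^{-3}$. Their joint probability is at least
\be
\exp\left[-(2L^{d+1}+tL^{d-1})\ln^CL\right].
\ee
Since $t\geq L^2$, this proves the proposition.
\end{proof}

\subsection{The lower bounds}

We now complete the three theorems, with $K=K_0+4$. Since $\phi_q$ is uniformly continuous, $s_q$ is continuous in the operator norm of $G$, uniformly in $L$.

\begin{proof}[Proof of Theorem~\ref{th:speed}(b)]
Choose $j$ with $|j\ln2/\ell-s|\leq1/\ell$. If $t\leq t_N$, then $tL^{d-1}\leq Cv\ln^3L$, and Proposition~\ref{pr:rare} gives the claim.

If $t>t_N$, apply Eq.~\eqref{eq:ball} to a ball of small fixed radius around a unitary that prepares a state of entropy $j\ln2$. This shows that $\Pb_\infty(|s_q-s|\leq\epsilon/2)\geq e^{-CN^2}$. Theorem~\ref{th:onset}(a) transfers the bound to time $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:onset}(b)]
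In this range $tL^{d-1}\ln^{K_0}L=o(\ell^2)$. By Proposition~\ref{pr:rare} with $j=0$ and $j=j_{\max}$, the variable $s_q$ is within $o(1)$ of either endpoint of $[0,s_{\max}]$ with probability $e^{-o(\ell^2)}$. The expectation of $e^{-w\ell^2s_q}$ therefore equals its maximum, up to a factor $e^{o(\ell^2)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:replicas}(b)]
Take $F=e^{-kS_2}$, with $k=\lfloor c\min(n,N)\rfloor$ and $c$ small. Since $e^{-S_2}$ is the determinant of a quadratic polynomial in $G^\cA$, we have $F\in\cP_{2k}\subset\cP_n$.

The inequality $\phi_2(\lambda)\geq2\lambda(1-\lambda)$ and the identity $G^2=G$ give
\be
\E_\infty S_2\geq2\sum_{x\in\cA,\,y\notin\cA}\E_\infty|G_{xy}|^2=\frac{2\ell(N-\ell)M(N-M)}{N(N^2-1)}\geq2\delta^4N\,.
\ee
For small $c$, Eq.~\eqref{eq:haar} then yields $\E_\infty F\leq e^{-\delta^4kN}$. On the other hand, Proposition~\ref{pr:rare} with $j=0$ gives
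\be
\E_tF\geq\tfrac12\exp\left(-tL^{d-1}\ln^{K_0}L\right)=e^{-o(kN)}\,,
\ee
which proves the claim.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

We have determined, up to logarithms, the probability of an extensive entanglement fluctuation in the Q-SSEP on a torus of any dimension, at all times beyond $C_0L^2\ln^3L$. For $d\geq2$ the mean and the tails relax on different scales. The cost of a fluctuation grows linearly in time, and reaches the Coulomb gas value only near $t=L^{d+1}$. Before then, the number of equilibrated replicas is about $t/L$.

Three questions remain open. First, our upper and lower bounds differ by powers of $\ln L$. Closing this gap should produce a surface tension for the wall, and a rate function that combines it with the Coulomb gas. Second, the upper bounds do not cover times below $C_0L^2\ln^3L$. In one dimension this window contains the whole transient, and its rate function is still unknown. Third, we have treated extensive deviations only. Enclosing a small droplet suggests the cost $\min(x^2,t\,x^{1-1/d})$ for an entropy deficit $x\ll N$, but we have not proved this.

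\end{document}
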